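# VARIANCE REDUCTION CAN DESTROY LAST-ITERATE CONVERGENCE IN FIXED-ANCHOR MONTE CARLO COUNTERFACTUAL REGRET MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reward-transformed Monte Carlo counterfactual regret minimization (RT-MCCFR⁺) pulls each local regret matcher toward an anchor strategy. At a fixed, strong anchor in a 2×2 game, under interiority and variance conditions, its last iterate is known to approach the regularized fixed point at mean-square rate $O(T^{-1/2})$. Experiments suggest that on game trees a less noisy sampler gives a better last iterate. We show that it can give no convergence at all. All our results concern external sampling, a fixed uniform anchor, and two actions per information set.

For every perturbation $\gamma\in(0,1/20]$ and every sufficiently small anchor strength $\mu$, we construct a zero-sum game with three information sets and payoffs in $[-1,1]$. On it the last iterate converges, at mean-square rate $O(T^{-1/2})$, to a profile of NashConv at most $4\mu$. If one sampled coin flip is replaced by its expectation, then almost surely the NashConv eventually stays above a constant independent of $\mu$. Injecting noise of order $\mu$ at every information set restores convergence.

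The cause is that sampling variances set the relative step sizes of regret matching. A spectral criterion based on this yields almost sure non-convergence in an explicit game with $\mu=1$ and payoffs in $[-8,8]$. Conversely, for payoffs in $[-U,U]$, $\gamma\le1/2$ and $\mu\ge7U$, the fixed point is unique and linearly stable for all step-size ratios, whatever the depth of the tree.

## 1 INTRODUCTION

Counterfactual regret minimization (CFR) (Zinkevich et al., 2007) solves two-player zero-sum extensive-form games by placing a regret minimizer at each information set. Monte Carlo CFR (Lanctot et al., 2009) feeds these minimizers sampled values. Its guarantee concerns the average strategy, and lowering the variance of the samples is an established way to speed it up (Schmid et al., 2019).

Anonymous (2026), which we call the source paper, targets the current strategy. Its algorithm, RT-MCCFR⁺, adds a pull of strength $\mu$ toward an anchor at every visit to an information set. The paper proves a mean-square rate $O(T^{-1/2})$ for a 2×2 game at a fixed, strong anchor, with no condition on the ratio of the players' step sizes, and leaves trees open. It also injects noise on Kuhn poker at a fixed uniform anchor and finds that the squared error grows roughly as the square root of the variance. It proposes, as a heuristic, that variance reduction should lower the error at that rate.

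We show that the sampler has a second effect, which can reverse this advice. The step size of regret matching plus (RM⁺) is the inverse of its regret norm, and that norm grows in proportion to the local noise. Removing variance at one information set makes that set learn faster than the others. On a tree, this change of speed can turn a globally attracting fixed point into one that the iterate leaves for good, although the expected feedback at every profile is unchanged.

We make three contributions, all for external sampling, a fixed uniform anchor and two-action information sets.

1. For small $\gamma$ and $\mu$, we construct a game with three information sets on which the noise level decides between convergence and a constant NashConv floor (Theorem 4.1). Both statements are global and start from zero regrets. One exact control variate moves the algorithm from the first regime to the second (Corollary 4.2).
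2. We give a spectral condition, valid on any such tree, that rules out convergence to an interior fixed point (Theorem 4.3). It holds in an explicit game at the source paper's noise-experiment parameters $\mu=1$ and $\gamma=0.05$, with payoff bound $U=8$ (§5).
3. We show that this instability cannot occur when $\mu\ge7U$ (Theorem 4.4). The anchor strength needed for linear stability at all noise levels is therefore of order $U$, with no dependence on depth.

## 2 Related Work

**Regularization and last iterates.** Meng et al. (2025) prove last-iterate convergence of CFR⁺ in perturbed regularized games under full feedback. Their regularizer is defined in sequence form and makes the game strongly monotone. Liu et al. (2024) propagate a reach-weighted regularizer through the tree and obtain best-iterate convergence under sampling, with learning rates ordered by depth. RT-MCCFR⁺ regularizes locally, as does the behavioral form of magnetic mirror descent (Sokota et al., 2023). Closest to us is the source paper, which observes numerically that weak anchors can freeze an action on Kuhn poker. In our main example nothing freezes, since every regret norm grows like $\sqrt t$. Our examples violate the source paper's strong-anchor hypothesis (A-push), so they do not contradict its theorem. They show that on trees some such hypothesis is necessary.

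**Noise and step-size ratios.** Chavdarova et al. (2019) show that noise can make extragradient diverge and that variance reduction repairs it. Our example goes the other way. Stability under all positive diagonal rescalings is the classical notion of D-stability (Arrow & McManus, 1958), and oscillation driven by fast positive feedback is familiar from FitzHugh (1961). We realize this mechanism in a zero-sum game, with the rescaling chosen by the sampler. Theorem 4.3 is an analogue, for self-normalized steps, of the non-convergence theorem of Pemantle (1990).

**Potentials for regret matching.** Zhang et al. (2025) interpret the regret norm as an inverse learning rate. From the source paper we take two devices: weighting local potentials by regret norms, and truncating to a window in which the norms are of order $\sqrt t$. Our local potential is a multiple of the Cauchy–Schwarz deficit used by Nguyen et al. (2026) and Li & Huang (2026). We add cross terms between information sets, which make the argument sensitive to their relative speeds.

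## 3 PRELIMINARIES

**Games.** We consider finite two-player zero-sum games with perfect recall and positive chance probabilities. Each information set $I$ has actions $1$ and $0$, and $x_I$ is the probability of action $1$. If $I$ belongs to player $i$, its reach probability is $\pi_i(I)\pi_{-i}(I)$. The first factor comes from player $i$ and the second from the opponent and chance. Let $Q_I(x)$ be player $i$'s expected payoff from action $1$ minus that from action $0$, conditional on reaching $I$. The NashConv $\mathrm{expl}(x)$ is the sum of the two best-response values.

**The fixed-anchor process.** This is RT-MCCFR⁺ with a uniform anchor and no outer updates. Fix $\gamma\in(0,1)$ and $\mu>0$. Each set stores $\theta_I=(\theta_{I,1},\theta_{I,0})\ge0$, initially zero, and plays

$$x_I=(1-\gamma)z_I+\gamma/2,\qquad z_I=\theta_{I,1}/\|\theta_I\|_1 .$$

If $\theta_I=0$ then $z_I=1/2$; we set the source paper's numerical fallback threshold to zero.

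A round consists of an external-sampling traversal for player 1, followed by one for player 2. Each traversal uses the strategies in force at its start. It visits a set $I$ of the traverser with probability $\pi_{-i}(I)$ and returns a value difference $D_I$ with conditional mean $Q_I(x)$. The update is

$$\tilde D_I=D_I+\sigma_I\zeta-2\mu(x_I-\tfrac12),\qquad \theta_I\leftarrow\big[\theta_I+\tilde D_I\,(1-z_I,\,-z_I)\big]^+ .\tag{1}$$

We put $\tilde D_I=0$ at unvisited sets, and write $x^T$ for the profile after $T$ rounds.

**Injected noise.** Each $\zeta$ in (1) is a fresh copy of a symmetric variable with $\mathbb E\zeta^2=1$ and $|\zeta|\le2$. This covers adding independent fair signs, of a common size, to the two action values. Plain external sampling has every $\sigma_I=0$.

**Fixed points.** At any noise level, the mean of $\tilde D_I$ in a traversal at $x$ is

$$G_I(x)=\pi_{-i}(I)\big(Q_I(x)-2\mu(x_I-\tfrac12)\big).$$

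A *regularized fixed point* is a profile in which each $x_I$ is the projection of $\frac12+Q_I(x)/(2\mu)$ onto $[\gamma/2,1-\gamma/2]$. It is *interior* if no $x_I$ is an endpoint. We write $\varphi(z)=z^2+(1-z)^2$. A matrix is *stable* if all its eigenvalues have negative real part.

## 4 CONSTRUCTION

**The game.** The game $\mathcal G(p,M)$ has information sets $a$ and $b$ for player 1 and $y$ for player 2. We use the same letters for their probabilities of action $1$. Put $q=1-p$. Payoffs are to player 1, in units of $2\mu$.

- With probability $p$ the stakes are high. Player 1 chooses $\beta\in\{0,1\}$ at $b$, and player 2 chooses $\eta\in\{0,1\}$ at $y$. The payoff is $M(\beta-b_0)(\eta-0.1)$, where $b_0=\frac12-(0.4p+0.006q)/(pM)$.
- With probability $q$ the stakes are low. At $a$, player 1 either stays out (action $0$), for payoff $0$, or enters (action $1$). After entry, player 2 chooses $\eta$ at the same set $y$, and the payoff is $\eta/5-0.49$.

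Let $x^\star=(a^\star,b^\star,y^\star)=(0.03,\,0.5,\,0.1)$ and $e=x-x^\star$. In units of $2\mu$,

$$G_a=q\big(\tfrac15e_y-e_a\big),\qquad G_b=p(Me_y-e_b),\qquad G_y=-pMe_b+\tfrac q5e_a-(p+qa)e_y .\tag{2}$$

**The mechanism.** The sets $b$ and $y$ play a biased matching pennies game, which produces a rotation that the anchor damps. Each entry by player 1 causes an extra visit to $y$, and hence an extra application of the regularizer. At $x^\star$ the regularizer pushes $y$ up by $0.4$, while the payoff pushes it down by $0.2$. So entry raises $y$, and a larger $y$ raises entry.

If $a$ adapts quickly, then $e_a\approx e_y/5$. For small $p$, the damping of $y$ in (2) then changes from about $0.03$ to about $0.03-0.04<0$. If $a$ adapts slowly, it cannot follow the rotation and the damping survives. Low stakes make $a$ fast, because they keep its regret norm small. Added noise slows it down.

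**Theorem 4.1 (The noise level decides convergence).** *Fix $\gamma\in(0,1/20]$. There are positive constants $p,\mu_0,c_0,C_0$, depending only on $\gamma$, such that the following holds for every $\mu\le\mu_0$. The game $\mathcal G(p,1/(2\mu))$ has payoffs in $[-1,1]$, its only regularized fixed point is $x^\star$, and $\mathrm{expl}(x^\star)\le4\mu$. Run the fixed-anchor process on it with $0\le\sigma_b,\sigma_y\le\sigma_a$.*

*(i) If $\sigma_a\ge C_0\mu$, then $x^T\to x^\star$ almost surely, and $\mathbb E\|x^T-x^\star\|^2\le KT^{-1/2}$.*

*(ii) If $\sigma_a\le2\mu$, then*

$$\Pr\big(\mathrm{expl}(x^T)\ge c_0\ \text{ and }\ \|x^T-x^\star\|\ge c_0\big)\ge1-Ke^{-k\sqrt T}.$$

*Almost surely both inequalities hold for all large $T$, and $x^T$ has no limit.*

*The constants $K,k>0$ may depend on $\gamma$, $\mu$ and the noise, but not on $T$.*

Equal noise levels correspond to the source paper's injection protocol. In this game, injection therefore lowers the mean squared error from a constant to $O(T^{-1/2})$. The proof is in §A. The effect also occurs with no injection.

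**Corollary 4.2 (A harmful control variate).** *In the game of Theorem 4.1, take $\mu\le\min(\mu_0,1/C_0)$ and replace the payoff for staying out by a fair coin paying $\pm C_0\mu$. Plain external sampling satisfies conclusion (i). The sampler that replaces this coin by its mean satisfies conclusion (ii).*

*Proof.* The coin changes no expected payoff and enters only $D_a$. The two samplers give (1) with noise levels $(C_0\mu,0,0)$ and $(0,0,0)$, where $\zeta$ is a fair sign. □

At every profile, the second sampler has strictly smaller variance at $a$ and the same variance elsewhere. It removes only an $O(\mu^2)$ fraction of the total variance.

**General trees.** Let $x^\star$ now be an interior fixed point of any game as in §3, and let $J=\nabla G(x^\star)$. Let $\Sigma$ be the covariance matrix of $(\tilde D_I)_I$ in a round with strategies frozen at $x^\star$. Put $s_I^2=\Sigma_{II}$ and

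$$\Lambda=\mathrm{diag}\big(\varphi(z_I^\star)/s_I\big).$$

**Theorem 4.3 (Spectral obstruction).** *Suppose that $\Sigma$ is positive definite, and that $\Lambda J$ has an eigenvalue with positive real part and none on the imaginary axis. Then the fixed-anchor process satisfies $\Pr(x^T\to x^\star)=0$.*

Injection adds $\pi_{-i}(I)\sigma_I^2$ to $s_I^2$. Up to a scalar, every positive diagonal matrix therefore occurs as $\Lambda$ for some unbiased sampler. A strong anchor handles all of them at once.

**Theorem 4.4 (Depth-free linear stability).** *Consider a game as in §3 with payoffs in $[-U,U]$, a uniform anchor, $\gamma\le1/2$ and $\mu\ge7U$. It has exactly one regularized fixed point. That point is interior, and $\Lambda J$ is stable for every positive diagonal matrix $\Lambda$.*

Both theorems are proved in §B.

## 5 An Explicit Instance

The constants in Theorem 4.1 are not optimized. Non-convergence already occurs at ordinary parameter values.

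**Proposition 5.1.** *Take $\mu=1$, $\gamma=0.05$ and the game $\mathcal G(1/250,8)$, and subtract $3$ from every payoff. The payoffs then lie in $[-8,8]$, and the regularized fixed point is unique. Under plain external sampling, the fixed-anchor process almost surely has no limit.*

*Proof.* Here $b_0=0.26325$, and the payoffs before the shift lie in $[-3.8,10.7]$. The shift changes no value difference. By Lemma A.2, $x^\star$ is the only fixed point and the only possible limit.

We compute in units of $2\mu$, allowing a common noise level $\sigma$ for later use. We have $z^\star=(1/190,\,1/2,\,3/38)$. The matrix $\Sigma$ is diagonal, because the means vanish, $a$ and $b$ are never both visited, and the two traversals are independent. Its entries are

$$s_a^2=q(0.0036+\sigma^2),\qquad s_b^2=p(5.76+\sigma^2),$$
$$s_y^2=\tfrac p2(5.494^2+2.506^2)+0.0012q+(p+0.03q)\sigma^2 .$$

By (2), the characteristic polynomial $\lambda^3+\alpha_2\lambda^2+\alpha_1\lambda+\alpha_0$ of $\Lambda J$ equals

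$$(\lambda+q\Lambda_a)(\lambda+p\Lambda_b)\big(\lambda+(p+0.03q)\Lambda_y\big)-\tfrac{q^2}{25}\Lambda_a\Lambda_y(\lambda+p\Lambda_b)+p^2M^2\Lambda_b\Lambda_y(\lambda+q\Lambda_a).$$

For $\sigma=0$, Table 1 gives $\alpha_1<0<\alpha_0$. A root $i\omega$ would require $\alpha_0=0$ or $\omega^2=\alpha_1$, so there is none. The characteristic polynomial of a stable matrix has positive coefficients, so some root has positive real part. Theorem 4.3 applies. □

Table 1: The explicit instance, with $\sigma$ in units of $2\mu$. Entries are rounded evaluations of the formulas above.

| $\sigma^2$ | $\Lambda_a$ | $\Lambda_b$ | $\Lambda_y$ | $\alpha_2$ | $\alpha_1$ | $\alpha_0$ |
|---|---|---|---|---|---|---|
| 0 | 16.53 | 3.294 | 3.139 | 16.58 | −0.079 | 0.170 |
| 8 | 0.3505 | 2.131 | 1.455 | 0.407 | 0.00354 | 0.00108 |

The second row corresponds to independent noise of variance $16$ on each action value, the largest level in the source paper's experiment. There $\alpha_2\alpha_1>\alpha_0>0$, so $\Lambda J$ is stable by the Routh–Hurwitz test. For this row we claim only linear stability.

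## 6 Conclusion

At a fixed anchor, the variance of an unbiased sampler can decide whether RT-MCCFR⁺ converges. One information set beyond the 2×2 game is enough. No general law can therefore make the last-iterate error on trees increase with the variance. For two-action games with a uniform anchor and $\gamma=0.05$, the smallest ratio $\mu/U$ that guarantees linear stability at all noise levels lies between $1/8$ and $7$.

Our lower bounds concern the raw iterate. They make no claim about the window average, anchor refreshes or outcome sampling. Theorem 4.4 does not assert global convergence.

## A Proof of Theorem 4.1

### A.1 Setting and assumptions

Scaling the payoffs, the noise and $\mu$ by a common factor leaves the strategies unchanged. We therefore take $2\mu=1$ until the last step. Lemmas A.1 and A.2 state their own hypotheses. Elsewhere in this appendix we assume

$$\gamma\le1/20,\qquad p\le1/10,\qquad pM\ge2 .$$

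Then $M\ge20$ and $|b_0-\frac12|\le\frac14$. Put $\sigma=\sigma_a$ and $L=\sqrt p\,M$. Before noise is added, a visit produces

$$\tilde D_a=\tfrac\eta5+0.01-a,\qquad \tilde D_b=M(\eta-0.1)-e_b,\qquad \tilde D_y=\tfrac12-y-\begin{cases}M(\beta-b_0)&\text{at high stakes,}\\ 1/5&\text{at low stakes.}\end{cases}\tag{3}$$

Averaging (3) over the traversal gives (2).

Positive constants $c,C$, with or without subscripts, depend only on $\gamma$. In particular they do not depend on $p$, $M$ or the noise. Positive constants $k,K$, and those in $O(\cdot)$, may depend on all parameters but not on time. Unsubscripted constants may change from line to line. We write $\mathbb E_t$ for expectation given the first $t$ rounds.

### A.2 Notation

For $\theta_I\ne0$, put $N_I=\|\theta_I\|_2$ and $w_I=(\theta_{I,1}-\theta_{I,0})/N_I\in[-1,1]$. Since $\|\theta_I\|_1=N_I\sqrt{2-w_I^2}$,

$$x_I=h(w_I),\qquad h(w)=\frac12+\frac{(1-\gamma)w}{2\sqrt{2-w^2}},\qquad h'(w_I)=(1-\gamma)\varphi(z_I)^{3/2}.\tag{4}$$

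For $0<\gamma\le1/20$ we have $1/3<h'<1$ on a neighborhood of $[-1,1]$. Define

$$w_I^\star=h^{-1}(x_I^\star),\qquad v_I=w_I-w_I^\star,\qquad \Phi_I=\int_{w_I^\star}^{w_I}\big(h(s)-x_I^\star\big)\,ds .$$

Then $e_I$ and $v_I$ have the same sign, $v_b=w_b$, and

$$\Phi_I'=e_I,\qquad |e_I|\le|v_I|\le3|e_I|,\qquad \tfrac12e_I^2\le\Phi_I\le\tfrac32e_I^2 .\tag{5}$$

### A.3 Four lemmas

**Lemma A.1 (One update).** *In any game and for any $\gamma$, an update (1) with $\tilde D_I=d$ sends $N$ to $N'$, where*

$$(1-z)^2(d^+)^2+z^2(d^-)^2\ \le\ N'^2-N^2\ \le\ \varphi(z)d^2 .\tag{6}$$

*The right inequality is an equality if no component is clipped. If $N>0$ and $|d|\le N$, then the new value $w'$ is the projection onto $[-1,1]$ of $w+d/N+\epsilon$, where $|\epsilon|\le d^2/N^2$.*

*Proof.* The increment $g=d(1-z,-z)$ is orthogonal to $\theta$. Hence $\theta+g$ has norm $\bar N=(N^2+\varphi(z)d^2)^{1/2}$. This gives the upper bound, and also the lower bound when nothing is clipped.

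By symmetry take $d\ge0$, so that only component $0$ can be clipped. If it is, then $\theta_1g_1=-\theta_0g_0\ge\theta_0^2$. Thus $N'^2=(\theta_1+g_1)^2\ge N^2+g_1^2$, which proves (6).

The components of $\theta+g$ differ by $Nw+d$. Without clipping, $w'=(Nw+d)/\bar N$. With clipping, $w'=1$ and this ratio equals $\|\theta+g\|_1/\|\theta+g\|_2\ge1$. The bound on $\epsilon$ follows from $0\le1-N/\bar N\le d^2/(2N^2)$ and $|w+d/N|\le2$. □

**Lemma A.2 (Fixed point).** *Suppose $\gamma\le1/20$, $M\ge1$ and $0.475pM+p+q\gamma/2>q/25$. Then $x^\star$ is the only regularized fixed point of $\mathcal G(p,M)$. Almost surely, if $x^t$ converges then its limit is $x^\star$.*

The last hypothesis holds when $pM\ge2$. It also holds in §5, where it reads $0.0441>0.03984$.

*Proof.* By (2), $x^\star$ is an interior fixed point. At any fixed point, $a$ is the projection of $0.03+e_y/5$, and $b$ is the projection of $\frac12+Me_y$. Thus $|e_a|\le|e_y|/5$ and $e_be_y\ge0.475e_y^2$. The condition at $y$ then gives

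$$0\le e_yG_y\le\big(-0.475pM+q/25-p-q\gamma/2\big)e_y^2 .$$

So $e_y=0$, and then $e=0$.

For the second claim, $\theta_I$ dominates the sum of its unclipped increments, and $N_I=O(\sqrt t)$ by (6). By the strong law for bounded martingale differences, any limit satisfies $(1-z_I)G_I\le0\le z_IG_I$ for all $I$. This is the fixed-point condition. □

**Lemma A.3 (Regret-norm window).** *In every round, $\mathbb E_t\tilde D_a^2\le1+\sigma^2$ and $\mathbb E_t\tilde D_y^2\ge cL^2$. With probability at least $1-Ke^{-kt_0}$, for all $t\ge t_0$,*

$$c(1+\sigma)\le\frac{N_a}{\sqrt t}\le C(1+\sigma),\qquad cL\le\frac{N_b}{\sqrt t},\ \frac{N_y}{\sqrt t}\le C(L+\sigma).\tag{7}$$

*Proof.* By (3), the conditional second moment of $\tilde D_I$ is at most $1+\sigma^2$ at $a$, and at most $C(L+\sigma)^2$ at $b$ and $y$. By (6), these also bound the expected increments of $N_I^2$.

For the lower bounds, note that each opponent action has probability at least $\gamma/2$. The noise has either prescribed weak sign with probability at least $1/2$.

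At $b$ and $y$, each of the events $\tilde D_I\ge M/20$ and $\tilde D_I\le-M/20$ therefore has probability at least $p\gamma/4$. By (6), both the second moment and the expected increment are at least $cL^2$.

At $a$ there are two cases. If $a\le1/5$, then $1-z_a\ge4/5$, and $\eta=1$ gives a noiseless difference of at least $0.01$. If $a>1/5$, then $z_a\ge0.175$, and $\eta=0$ gives one of at most $-0.19$. In both cases the expected increment is at least $c$.

The moment conditions on $\zeta$ imply that each of $\zeta\ge\frac12$ and $\zeta\le-\frac12$ has probability at least $3/32$. For $\sigma\ge4$, these events give $\tilde D_a\ge\sigma/4$ and $\tilde D_a\le-\sigma/4$ on a visit. So the expected increment at $a$ is at least $c(1+\sigma)^2$ for every $\sigma$.

The increments are bounded. The Azuma–Hoeffding inequality and a union bound over $t\ge t_0$ give (7). □

Call $F=\sum_IN_If_I(w)$ *admissible* if each $f_I$ is smooth near $[-1,1]^3$ and vanishes at $w^\star$ together with its gradient. Writing $\partial_I=\partial/\partial w_I$, define

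$$\mathcal DF=\sum_I\frac{\partial_IF}{N_I}\,G_I,\qquad \mathcal HF=\sum_I\frac{\partial_I^2F}{2N_I^2}\,\mathbb E_t\tilde D_I^2 .$$

Split each update into three moves, in this order: the unprojected step of $w_I$, its projection, and the change of $N_I$.

**Lemma A.4 (One round).** *Let $F$ be admissible, let $t$ be large, and suppose (7) holds at time $t$. Then $F_{t+1}-F_t=\xi+\Gamma$, where $\Gamma=O(1)$ is the change caused by the projections, and*

$$\mathbb E_t\xi=\mathcal DF+\mathcal HF+O\big(\|e\|t^{-1/2}+t^{-1}\big).\tag{8}$$

*For all sufficiently small $|\lambda|$,*

$$\mathbb E_t\exp(\lambda\xi)\le1+\lambda\,\mathbb E_t\xi+K\lambda^2\big(\|e\|^2+t^{-1}\big).\tag{9}$$

*Proof.* In this game a traversal updates at most one information set. By (7) and Lemma A.1, its unprojected step is $\tilde D_I/N_I+O(1/t)=O(t^{-1/2})$. The first derivatives of $F$ are $O(\sqrt t\,\|e\|)$, and the second and third are $O(\sqrt t)$. By Taylor's theorem the step changes $F$ by

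$$\frac{\partial_IF}{N_I}\tilde D_I+\frac{\partial_I^2F}{2N_I^2}\tilde D_I^2+O\big(\|e\|t^{-1/2}+t^{-1}\big).$$

The projection moves $w_I$ by $O(t^{-1/2})$, so it changes $F$ by $O(1)$. The norm changes by $O(t^{-1/2})$ and multiplies $f_I=O(\|e\|^2+1/t)$, which fits in the error term.

Player 2's update starts from a profile within $O(t^{-1/2})$ of $x^t$. The factors $\partial_yF/N_y$ and $G_y$ are both $O(\|e\|)$ at time $t$, and each has since changed by $O(t^{-1/2})$. Their product has therefore changed by $O(\|e\|t^{-1/2}+t^{-1})$. The second-order coefficient has changed by $O(1/t)$. Taking expectations gives (8).

The same expansion shows $|\xi|\le K(\|e\|+t^{-1/2})$. Now (9) follows from $\exp(s)\le1+s+s^2$ for $|s|\le1$. □

### A.4 Proof of Theorem 4.1

It suffices to treat large $T$. Put $t_0=\lceil\sqrt T\rceil$, and let $\varrho$ be the first $t\ge t_0$ at which (7) fails. By Lemma A.3,

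$$\Pr(\varrho\le T)\le Ke^{-k\sqrt T}.\tag{10}$$

The one-round estimates below are for $t_0\le t<\varrho$. Steps 1 and 2 work for any $p\le1/10$. Step 3 fixes $p$. We then take $M$ large.

**Step 1 (a Lyapunov function for large noise).** Put $\varepsilon=q/(5pM)\le1/10$ and

$$V=N_b\Phi_b+N_y\Phi_y+pN_a\Phi_a-\varepsilon N_b\,e_av_b .$$

By (7),

$$\rho:=\frac{\varepsilon N_b}{N_a}\le C\Big(\frac1{\sqrt p\,\sigma}+\frac1{pM}\Big)\le\frac p{200},$$

provided $\sigma$ and $M$ exceed thresholds that depend only on $p$ and $\gamma$. The function $V$ is admissible, and

$$\frac{\partial_aV}{N_a}=pe_a-\rho h'(w_a)v_b,\qquad \frac{\partial_bV}{N_b}=e_b-\varepsilon e_a,\qquad \frac{\partial_yV}{N_y}=e_y .$$

When $|w_a|\ge1$ we have $|e_a|\ge1/200$. When $|w_b|\ge1$ we have $|e_b|\ge0.475$. Hence along any projection, $\partial_IV$ has the sign of $e_I$, and so $\Gamma\le0$.

Substitute (2). The terms containing $M$ cancel against each other and against $qe_ae_y/5$, leaving

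$$\mathcal DV=-pe_b^2-(p+qa)e_y^2+\varepsilon pe_ae_b+q\big(pe_a-\rho h'(w_a)v_b\big)\big(\tfrac15e_y-e_a\big).$$

The square terms sum to at most $-0.9p\|e\|^2$. By (5), the others sum to at most $(0.05+0.1+0.015)p\|e\|^2$. Thus $\mathcal DV\le-\frac p2\|e\|^2$.

The cross term of $V$ satisfies

$$|\varepsilon N_be_av_b|\le\tfrac14N_be_b^2+9\varepsilon\rho N_ae_a^2\le\tfrac14N_be_b^2+\tfrac p4N_ae_a^2 .$$

With (5) and (7), this gives

$$k\sqrt t\,\|e\|^2\le V\le K\sqrt t\,\|e\|^2 .\tag{11}$$

**Step 2 (convergence).** We have $\mathcal HV=O(t^{-1/2})$. For a small fixed $\lambda>0$, Lemma A.4 and (11) give

$$\mathbb E_t\exp\big(\lambda(V_{t+1}-V_t)\big)\le1-\frac{kV_t-K}{\sqrt t}.$$

The function $s\mapsto(K+1-ks)\exp(\lambda s)$ is bounded above on $s\ge0$. So $Z_t=\mathbb E[\exp(\lambda V_t)\mathbb 1\{\varrho>t\}]$ satisfies

$$Z_{t+1}\le(1-t^{-1/2})Z_t+Kt^{-1/2}.$$

Since $Z_{t_0}\le\exp(K\sqrt{t_0})$, iteration gives $Z_T\le K+\exp(K\sqrt{t_0}-2\sqrt T)$, which is bounded. By Markov's inequality, (10) and (11),

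$$\Pr\big(\|x^T-x^\star\|^2>s/\sqrt T\big)\le Ke^{-ks}+Ke^{-k\sqrt T}.$$

Integrating over $0\le s\le3\sqrt T$ gives the mean-square bound. Taking $s=T^{1/4}$ and applying Borel–Cantelli gives almost sure convergence.

**Step 3 (an increasing function for small noise).** Now let $\sigma\le1$. By (7), $N_a/\sqrt t\in[c,C]$, and $N_b/\sqrt t$ and $N_y/\sqrt t$ lie in $[cL,CL]$. Choose $\nu\in(0,1]$, depending only on $\gamma$, so that these bounds imply $3\nu N_y/N_b\le0.001$.

Let $\ell=e_a-e_y/5$ be the lag of $a$ behind its target, so that $G_a=-q\ell$. Put $\varepsilon'=\nu/(pM)$ and define the admissible function

$$W=\big(N_b\Phi_b+N_y\Phi_y\big)-\varepsilon'N_yv_yv_b-15N_a\ell^2 .$$

We bound the drift of its three parts on the set $\mathcal U=\{|e_b|,|e_y|\le1/50\}$, where $a$ is unrestricted.

For the first part, (2) gives

$$e_bG_b+e_yG_y=-p(e_b^2+e_y^2)+q\Big[\big(0.01-\tfrac15e_y\big)e_y^2+\big(\tfrac15-e_y\big)\ell e_y\Big].$$

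Since $0.22|\ell e_y|\le0.002e_y^2+7\ell^2$, this is at least $0.003e_y^2-7\ell^2-p\|e\|^2$ on $\mathcal U$.

For the second part, (2), (5) and the choice of $\nu$ give

$$-\varepsilon'v_bG_y-\varepsilon'\frac{N_y}{N_b}v_yG_b\ \ge\ \nu e_b^2-0.001e_y^2-C\varepsilon'\|e\|^2 .$$

For the third part, use $|G_y|\le CpM\|e\|$ and $N_a/N_y\le C/L$:

$$30qh'(w_a)\ell^2+6\frac{N_a}{N_y}h'(w_y)\,\ell G_y\ \ge\ 9\ell^2-C\sqrt p\,\|e\|^2 .$$

Adding the three bounds,

$$\mathcal DW\ge0.002e_y^2+\nu e_b^2+2\ell^2-C(\sqrt p+\varepsilon')\|e\|^2 .$$

The first three terms form a positive definite quadratic form in $e$ that depends only on $\gamma$. Fix $p$ small enough, depending only on $\gamma$, and take $M$ large. Then

$$\mathcal DW\ge c\|e\|^2\quad\text{on }\mathcal U.\tag{12}$$

Next, $\partial_b^2W\ge0$, $\partial_y^2W\ge N_y/3-CN_a$, and $|\partial_a^2W|\le CN_a$. For $M$ large, the moment bounds in Lemma A.3 give

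$$\mathcal HW\ge(cL-C)/\sqrt t\ge c_1L/\sqrt t .\tag{13}$$

Finally, $\Gamma\ge0$ in a round that starts in $\mathcal U$. For large $t$, neither $b$ nor $y$ is projected. A projection of $a$ reduces $|\ell|$, because the target $0.03+e_y/5\in[0.026,0.034]$ lies inside $[\gamma/2,1-\gamma/2]$.

**Step 4 (the floor).** Put $r^2=e_b^2+e_y^2$. For $M$ large, (5) and (7) give

$$(cLr^2-C)\sqrt t\le W\le C_1L\sqrt t\,r^2 .\tag{14}$$

Increasing $M$ once more, we have $W\ge c_2L\sqrt t$ outside $\mathcal U$. Put $\chi=\min(c_1,c_2)/2$ and $\widetilde W_t=W_t-\chi L\sqrt t$.

Suppose first that $x^t\in\mathcal U$. By (8), (12) and (13), for large $t$,

$$\mathbb E_t\xi\ge c\|e\|^2+\chi L/\sqrt t .$$

The subtracted term $\chi L\sqrt t$ grows by at most $\chi L/(2\sqrt t)$ in a round. Apply (9) with exponent $-\lambda$, for a small fixed $\lambda>0$, and use $\Gamma\ge0$. This gives

$$\mathbb E_t\exp\big(-\lambda(\widetilde W_{t+1}-\widetilde W_t)\big)\le1-k/\sqrt t .$$

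If instead $x^t\notin\mathcal U$, then $\widetilde W_{t+1}\ge\chi L\sqrt t-K$, because the increments of $W$ are bounded.

Let $Z_t=\mathbb E[\exp(-\lambda\widetilde W_t)\mathbb 1\{\varrho>t\}]$. After decreasing $k$, the two cases combine to

$$Z_{t+1}\le(1-k/\sqrt t)Z_t+Ke^{-2k\sqrt t}.$$

We have $Z_{t_0}\le\exp(K\sqrt{t_0})$ and $\prod_{s=t}^{T-1}(1-k/\sqrt s)\le e^{-2k(\sqrt T-\sqrt t)}$. Hence

$$Z_T\le\big(e^{K\sqrt{t_0}}+KT\big)e^{-2k\sqrt T}.$$

Together with (10), this shows that $\varrho>T$ and $\widetilde W_T>0$ with probability at least $1-Ke^{-k\sqrt T}$. On that event, (14) gives $r^2\ge\chi/C_1$. This bound depends only on $\gamma$.

**Step 5 (conversion to NashConv).** In units of $2\mu$, player 1's expected payoff is $pMe_be_y+R(x)$, where

$$R(x)=(0.4p+0.006q)e_y+qa\big(\tfrac y5-0.49\big),\qquad |R|\le1 .$$

Therefore $\mathrm{expl}(x^\star)\le2$ and $\mathrm{expl}(x)\ge pM(|e_y|/2+|e_b|/10)-2$.

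Return to the original units, with $M=1/(2\mu)$. The requirements that $M$ be large become $\mu\le\mu_0$. The two noise conditions become $\sigma_a\ge C_0\mu$ and $\sigma_a\le2\mu$. The payoffs lie in $[-1,1]$, and

$$\mathrm{expl}(x^\star)\le4\mu,\qquad \mathrm{expl}(x)\ge pr/10-4\mu .$$

Take $c_0=p\sqrt{\chi/C_1}/20$ and $\mu_0\le c_0/4$. Step 4 gives the probability bound in (ii). Borel–Cantelli and Lemma A.2 give the remaining claims. ■

## B Proofs for General Trees

### B.1 Proof of Theorem 4.3

**Step 1 (the norms on the event of convergence).** Suppose $x^t\to x^\star$. The conditional second moment of $\tilde D_I$, at the start of its traversal, tends to $s_I^2>0$. Since $z_I^\star$ is interior, (6) and the martingale strong law give $N_I\to\infty$. Clipping therefore stops eventually. The equality case of (6) then gives

$$N_I/\sqrt t\to n_I:=\sqrt{\varphi(z_I^\star)}\,s_I .$$

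For $\delta>0$, let $\varrho$ be the first $t\ge t_0$ at which $\|x^t-x^\star\|>\delta$ or some $|N_I/\sqrt t-n_I|>\delta$. It suffices to find $\delta$ such that $\varrho<\infty$ almost surely for every large $t_0$.

**Step 2 (linearization).** Let $e=x^t-x^\star$, $B=(1-\gamma)\Lambda J$ and $\Omega=(1-\gamma)^2\Lambda\Sigma\Lambda$. For small $\delta$ and large $t_0$, there is no clipping before $\varrho$. By Lemma A.1 and (4),

$$\Delta e_I=h'(w_I)\tilde D_I/N_I+O(1/t).$$

Alternation changes the conditional mean of $\tilde D_I$ by $O(t^{-1/2})$. Hence

$$\mathbb E_t\Delta e=t^{-1/2}(B+o(1))e+O(1/t),\qquad \mathbb E_t[\Delta e\,\Delta e^\top]=t^{-1}(\Omega+o(1)).$$

Here $o(1)$ is uniformly small as $\delta\to0$ and $t_0\to\infty$.

**Step 3 (escape).** Let $\Pi_+$ and $\Pi_-$ be the spectral projections of $B$ onto its unstable and stable subspaces. Define

$$P_\pm=\int_0^\infty\big(\exp(\mp sB)\Pi_\pm\big)^\top\big(\exp(\mp sB)\Pi_\pm\big)\,ds,\qquad P=P_+-\epsilon P_- .$$

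For $\epsilon>0$, the matrix $B^\top P+PB=\Pi_+^\top\Pi_++\epsilon\Pi_-^\top\Pi_-$ is positive definite. Since $P_+\ne0$ and $\Omega$ is positive definite, we can fix $\epsilon$ with $\mathrm{tr}(P\Omega)>0$.

Put $Y_t=\sqrt t\,e^\top Pe$. By Step 2, for $t_0\le t<\varrho$,

$$\mathbb E_t[Y_{t+1}-Y_t]\ge k\|e\|^2+kt^{-1/2}-K\big(\|e\|t^{-1/2}+t^{-1}\big)\ge\tfrac k2t^{-1/2},$$

where $k$ is the same for all small $\delta$ and large $t_0$. So $k\sqrt t-Y_t$, stopped at $\varrho$, is a supermartingale.

On $\{\varrho>t_0\}$ we have $\|e\|\le2\delta$ up to and including time $\varrho$. Choose $\delta$ with $4\delta^2\|P\|\le k/2$. The supermartingale is then at least $\frac k2\sqrt{t\wedge\varrho}$. A nonnegative supermartingale is almost surely bounded, so $\varrho<\infty$. ■

### B.2 Proof of Theorem 4.4

The following estimate removes the dependence on depth. The last part of its proof is the classical stopping-time proof of the martingale Carleson embedding.

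**Lemma B.1.** *Let $x$ be fully mixed, and put $\omega_I=\pi_i(I)\pi_{-i}(I)$ and $\kappa_I=x_I(1-x_I)$. If the payoffs lie in $[-U,U]$, then for every direction $e$,*

$$\Big|\sum_I\omega_Ie_I\,\partial_eQ_I(x)\Big|\le3U\sum_I\frac{\omega_Ie_I^2}{\kappa_I}.$$

*Proof.* Sample one play under $x$, with payoffs $u_1=-u_2$. If the play reaches $I$ and takes action $j$ there, put $\psi_I=(j-x_I)/\kappa_I$. Otherwise put $\psi_I=0$. These variables are centered and orthogonal, with $\mathbb E\psi_I^2=\omega_I/\kappa_I$.

Let $\mathcal I_i$ be the sets of player $i$, and put

$$S_i=\sum_{I\in\mathcal I_i}e_I\psi_I,\qquad m_i^2=\mathbb ES_i^2=\sum_{I\in\mathcal I_i}\omega_Ie_I^2/\kappa_I .$$

On plays reaching $I\in\mathcal I_i$, let $S_{<I}$ and $S_{>I}$ be the parts of $S_i$ from sets before and after $I$.

The probability of a play is multilinear in $x$. Hence

$$\omega_IQ_I=\mathbb E[u_i\psi_I],\qquad \partial_e(\omega_IQ_I)=\mathbb E\big[u_i\psi_I(S_{-i}+S_{<I}+S_{>I})\big].$$

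By perfect recall, $S_{<I}$ is determined by $I$ and equals $\partial_e\log\pi_i(I)$. Also $\partial_e\log\pi_{-i}(I)$ equals $Z_I:=\mathbb E[S_{-i}\mid I\text{ reached}]$. Therefore

$$\omega_I\,\partial_eQ_I=\mathbb E[u_i\psi_IS_{-i}]+\mathbb E[u_i\psi_IS_{>I}]-\omega_IQ_IZ_I .\tag{15}$$

Multiply (15) by $e_I$ and sum over $I$. We bound the three resulting sums.

*First sum.* Over both players it equals $\mathbb E[(u_1+u_2)S_1S_2]=0$.

*Second sum.* For player $i$ it equals $\frac12\mathbb E\big[u_i\big(S_i^2-\sum_{I\in\mathcal I_i}e_I^2\psi_I^2\big)\big]$. Its absolute value is at most $Um_i^2$.

*Third sum.* Fix $I\in\mathcal I_i$. Apply Bessel's inequality to $u_i\mathbb 1\{I\text{ reached}\}$ and the variables $\psi_{I'}$, where $I'\succeq I$ ranges over $I$ and player $i$'s later sets. This gives

$$\sum_{I'\succeq I}\omega_{I'}\kappa_{I'}Q_{I'}^2\le U^2\omega_I .\tag{16}$$

Let $Z_*$ be the largest $|Z_I|$ among player $i$'s sets on the play, or $0$ if there are none. For $s>0$, the earliest sets with $Z_I^2>s$ are reached on disjoint events, whose union is $\{Z_*^2>s\}$. Sum (16) over these sets and integrate in $s$:

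$$\sum_{I\in\mathcal I_i}\omega_I\kappa_IQ_I^2Z_I^2\le U^2\,\mathbb EZ_*^2\le4U^2m_{-i}^2 .$$

The last step is Doob's $L^2$ inequality. It applies because, by perfect recall, the value of $Z_I$ at player $i$'s $n$-th set is the conditional expectation of $S_{-i}$ given that player's first $n$ sets. By Cauchy–Schwarz, the third sum for player $i$ is at most $2Um_1m_2$ in absolute value.

The total is at most $U(m_1^2+m_2^2)+4Um_1m_2\le3U(m_1^2+m_2^2)$. □

*Proof of Theorem 4.4.* A fixed point exists by Brouwer's theorem. Since $|Q_I|\le2U$, every fixed point lies in the cube $|x_I-\frac12|\le\frac17$. It is therefore interior and solves $2\mu x-Q(x)=\mu\mathbf 1$.

On this cube $\kappa_I\ge45/196$, so $3U/\kappa_I<14U\le2\mu$. By Lemma B.1, the matrix

$$\mathrm{diag}(\omega_I)\,\big(2\mu\,\mathrm{Id}-\nabla Q(x)\big)\tag{17}$$

has positive definite symmetric part throughout the cube. All principal minors of $2\mu\,\mathrm{Id}-\nabla Q$ are therefore positive. A differentiable map on a closed rectangle whose Jacobian has this property everywhere is injective (Gale & Nikaido, 1965). So the fixed point is unique.

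At the fixed point, (17) equals $-\mathrm{diag}(\pi_i(I))J$. For any positive diagonal $\Lambda$, the positive definite form $\sum_I\pi_i(I)e_I^2/\Lambda_I$ therefore decreases strictly along nonzero solutions of $\dot e=\Lambda Je$. Hence $\Lambda J$ is stable. ■
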